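\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\title{Realizations of multiassociahedra via Lagrangian polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OvAss}[2]{\overline{\mathcal{A}\mathit{ss}}_{#1}(#2)}
\newcommand{\Lag}{\mathcal{L}^+_k(n)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Gr}{\mathrm{Gr}_{>0}}
\newcommand{\Conf}{\mathrm{Conf}_{>0}}
\newcommand{\Sp}{\mathrm{Sp}}

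\begin{document}

\begin{abstract}
Let $\OvAss{k}{n}$ be the complex of sets of relevant diagonals of the $n$-gon in which no $k+1$ cross pairwise. For $k=1$ it describes both the boundary and the tropicalization of the space of $n$ cyclically ordered points on a projective line. We prove the two statements for all $k$ and $n$, with totally positive Lagrangian $n$-gons in the symplectic space $\R^{2k}$ in the place of points on a line.

Cross-ratios compactify the space of these polygons to a real-analytic manifold with corners, whose faces are balls and whose dual complex is $\OvAss{k}{n}$. This ``curved polytope'' is given by one equation in $SO(n-2k)$. It has dihedral symmetry, its vertices are vertices of a cube and its edges are straight.

We also show that the tropicalization of this space, in the coordinates of the Pfaffian variety, is exactly the cone over $\OvAss{k}{n}$. This extends to all multiassociahedra the theorem of Speyer and Williams on the positive tropical Grassmannian of planes.
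\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A set of diagonals of a convex $n$-gon is \emph{$(k+1)$-free} if no $k+1$ of them cross pairwise. Only diagonals of length greater than $k$, called \emph{relevant}, matter for this condition. The $(k+1)$-free sets of relevant diagonals form the \emph{multiassociahedron} $\OvAss{k}{n}$, a simplicial sphere whose facets are the \emph{$k$-triangulations}. For $k=1$ it is dual to the associahedron. Much of the work on it has been driven by the following.

\begin{conjecture}[Jonsson \cite{Jonsson}]\label{conj:Jonsson}
$\OvAss{k}{n}$ is dual to a simple polytope of dimension $k(n-2k-1)$.
\end{conjecture}

The published polytopal realizations with $k\ge2$ cover $n\le 2k+3$ \cite{PilSan} and $n\le10$ \cite{BokPil,CreSan:Multi}. Complete fans have been constructed for $n=2k+4$ \cite{BCL} and for some other small cases \cite{Manneville,CreSan:Multi,Crespo}. Crespo Ruiz and Santos \cite{CreSan:Multi} take as rays the rows of a rigidity matrix, and Crespo Ruiz \cite{Crespo} takes those of a bipartite rigidity matrix. Both papers prove that their construction cannot give a fan once $k\ge 3$ and $n$ is large.

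Multiassociahedra are subword complexes in the sense of Knutson and Miller \cite{KnuMil}, and every spherical subword complex of type $A$ is a link in one of them \cite{PilSan:brick}. Polytopality has recently been proved for the double root free subword complexes \cite{BGS,Li}, but this gives no new multiassociahedra.

The associahedron has a second life, as a moduli space. Consider the configurations of $n$ cyclically ordered points on the projective line, that is, the positive Grassmannian $\Gr(2,n)$ modulo its torus. Each diagonal of the $n$-gon determines a cross-ratio. The closure of the configuration space in these coordinates is an associahedron with curved faces, the standard cell of $\overline{M}_{0,n}(\R)$; see \cite{FBrown}. The tropical counterpart is:

\begin{theorem}[Speyer and Williams \cite{SpeWil}]\label{thm:SW}
Modulo its lineality space, the tropicalization of $\Gr(2,n)$ is the cone over $\OvAss{1}{n}$.
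\end{theorem}

For general $k$, a copy of the cone over the multiassociahedron is found in \cite{CreSan:Pfaffians} inside the tropical variety of antisymmetric matrices of rank $2k$, and in \cite[Section 4.3]{Crespo} inside a tropical determinantal variety. In both cases it is cut out by a Gr\"obner cone and is shown to be \emph{contained} in the positive part. For Pfaffians the containment is strict in general. One is left to ask which space has exactly the multiassociahedron as its tropicalization, and whether it also has the multiassociahedron as its boundary. We answer both questions.

\subsection*{Summary of methods and results}
Throughout the paper $k\ge1$ and
\[
m:=n-2k\ge 2,\qquad d:=k(m-1).
\]
We write the relevant edges as pairs of integers $(i,j)$ with $k<j-i<n-k$, identifying $(i,j)$ with $(j,i+n)$, and we call $E$ the set of them.

The idea is to stay in the Pfaffian variety, but to set to zero the entries indexed by edges of length less than $k$. Let $\omega$ be a symplectic form on $\R^{2k}$. A finite sequence of vectors in $\R^s$ is \emph{totally positive} if its ordered $s\times s$ minors are all nonzero and of the same sign.

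\begin{definition}
A \emph{Lagrangian $n$-gon} is a sequence $(p_i)_{i\in\Z}$ in $\R^{2k}$ with $p_{i+n}=-p_i$ and such that the numbers $x_{ij}:=\omega(p_i,p_j)$ satisfy
\[
x_{ij}=0\ \text{ if } |i-j|<k,\qquad x_{i,i+k}>0\ \text{ for all } i.
\]
It is \emph{positive} if $p_0,\dots,p_{n-1}$ is totally positive. We denote by $\Lag$ the space of positive Lagrangian $n$-gons, modulo $\Sp_{2k}(\R)$ and positive rescaling of the vertices.
\end{definition}

Up to sign conventions, Lagrangian $n$-gons are the Lagrangian configurations of Conley and Ovsienko \cite{ConOvs}. For $k=1$ we recover ordered points on the projective line. Any $k$ consecutive vertices span a Lagrangian subspace, which we think of as a side of the polygon, and two sides are paired by
\[
y_{ij}:=\det(p_i,\dots,p_{i+k-1},p_j,\dots,p_{j+k-1}).
\]
We have $x_{j,i+n}=x_{ij}$ and $y_{j,i+n}=y_{ij}$. Hence each relevant edge $e=(i,j)$ has a cross-ratio of sides and a cross-ratio of vertices,
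\[
u_e:=\frac{y_{i+1,j}\,y_{i,j+1}}{y_{ij}\,y_{i+1,j+1}},
\qquad
z_e:=\frac{x_{i+1,j}\,x_{i,j+1}}{x_{ij}\,x_{i+1,j+1}}.
\]
They agree if $k=1$, and both map $\Lag$ to $(0,1)$ (Lemma~\ref{lemma:cross}). We define $\theta_e\in(0,\pi/2)$ by $u_e=\sin^2\theta_e$.

Represent each $e\in E$ by the pair $(i,j)$ with $0\le i<j<n$, call $r(e):=j-i-k$ its \emph{level}, and order $E$ lexicographically. For $1\le r<m$, let $\rho_r(\theta)\in SO(m)$ be the rotation by the angle $\theta$ that turns $\mathbf e_r$ towards $\mathbf e_{r+1}$. Let $J\in SO(m)$ be given by $J\mathbf e_a=(-1)^{a-1}\mathbf e_{m+1-a}$. Our first main result is:

\begin{theorem}\label{thm:main}
The map $\theta=(\theta_e)_{e\in E}$ embeds $\Lag$ in the cube $[0,\pi/2]^E$. The closure $\PP=\PP_k(n)$ of its image has the following properties.
\begin{enumerate}
\item $\PP$ is a real-analytic manifold with corners of dimension $d$, with interior $\theta(\Lag)$. For $F\subset E$, the set
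\[
\PP_F:=\{\theta\in\PP:\theta_e=0\text{ for all }e\in F\}
\]
is nonempty if and only if $F$ is $(k+1)$-free, and then it is a closed ball of dimension $d-|F|$. These balls form a regular cell complex dual to $\OvAss{k}{n}$.
\item $\PP$ is a connected component of the set of solutions in the cube of
\begin{equation}\label{eq:main}
\prod_{e\in E}\rho_{r(e)}(\theta_e)=J .
\end{equation}
\item The vertex of a $k$-triangulation $T$ has $\theta_e=0$ for $e\in T$ and $\theta_e=\pi/2$ for $e\notin T$. The edges of $\PP$ are straight segments. The dihedral group of the $n$-gon acts on $\PP$ by permuting coordinates.
\end{enumerate}
\end{theorem}

For $n=2k+2$ we get the simplex $\theta_0+\dots+\theta_k=\pi/2$. For $k=1$ and $n=5$, equation \eqref{eq:main} gives Napier's rules, such as $\cos\theta_{03}=\sin\theta_{14}\sin\theta_{24}$. By \cite{PilSan:brick}, every spherical subword complex of type $A$ is dual to a face of some $\PP_k(n)$.

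Now let $\Sigma_k(n)\subset\R_{\ge0}^E$ be the cone over $\OvAss{k}{n}$, that is, the set of nonnegative vectors with $(k+1)$-free support. By the \emph{tropicalization} of a subset $S\subset\R_{>0}^E$ we mean its logarithmic limit set, the limit of $-\varepsilon\log S$ as $\varepsilon\to0^+$. Our second main result contains Theorem~\ref{thm:SW} as the case $k=1$.

\begin{theorem}\label{thm:tropical}
The tropicalization of $\Lag$ equals $\Sigma_k(n)$, both in the coordinates $u$ and in the coordinates $z$. More precisely, the sets $-\log u(\Lag)$ and $-\log z(\Lag)$ are at finite Hausdorff distance from $\Sigma_k(n)$. For the second one the distance, in the maximum norm, is at most $\log\,(2k+1)!!$.
\end{theorem}

The numbers $-\log z_e$ are the coordinates called $\Delta(v)_{ij}$ in \cite{Crespo}, for $v=\log x$. So the fan of \cite{CreSan:Pfaffians}, modulo its lineality space and its irrelevant face, is the whole tropicalization of the totally positive part of a coordinate section of the Pfaffian variety. No Gr\"obner cone is needed to single it out.

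The proof of Theorem~\ref{thm:tropical} uses that a positive Lagrangian polygon can be rebuilt from one bipartite block of the matrix $(x_{ij})$. Let $\Conf(s,N)$ be the quotient of the positive Grassmannian $\Gr(s,N)$ by positive rescaling of the coordinates.

\begin{theorem}\label{thm:projection}
Projecting $p_k,\dots,p_n$ from the span of $p_1,\dots,p_{k-1}$ gives a homeomorphism $\Lag\to\Conf(k+1,n-k+1)$.
\end{theorem}

The main tool is Gale duality. A Lagrangian polygon carries a canonical symmetric stress on its edges of length at most $k$. For positive polygons this stress turns out to be semidefinite. This makes the Gale dual a configuration in \emph{Euclidean} $m$-space, in which the $\theta_e$ are dihedral angles. Sweeping the polygon then produces a path of flags along the word of the subword complex.

\begin{remark}
Nonlinear models of subword complexes have appeared before. Escobar's brick manifolds \cite{Escobar} are stratified by them. Davis, Hersh and Miller \cite{DHM} stratify by open cells the set of nonnegative factorizations of a totally nonnegative matrix, and Bao and He \cite{BaoHe} prove regularity results for totally nonnegative parts of twisted products of flag varieties. Section~\ref{sec:factorizations} follows \cite{DHM}, and the space $Z$ of Section~\ref{sec:galleries} is a real brick manifold. Those models start from a linear word, so they do not display the symmetry of the polygon. What we add is the identification with Lagrangian polygons, the symmetric description in Theorem~\ref{thm:main}, and Theorems~\ref{thm:tropical} and~\ref{thm:projection}.

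The faces of $\PP_k(n)$ of dimension at least two are in general not flat. Thus our results do not decide Conjecture~\ref{conj:Jonsson}, nor the conjectures of \cite{Crespo} about the moment curve.
\end{remark}

\subsection*{Structure of the paper}
Section~\ref{sec:multi} recalls two facts on multitriangulations. Section~\ref{sec:lagrangian} studies Lagrangian polygons and their Gale duals. In Section~\ref{sec:corners} we prove Theorem~\ref{thm:main} and derive from it an integral formula for the sum over all $k$-triangulations. Section~\ref{sec:tropical} contains the proofs of Theorems~\ref{thm:projection} and~\ref{thm:tropical}.

\section{Multitriangulations}\label{sec:multi}

We regard $k$-triangulations as subsets of $E$, so each has $d$ elements. One of them is the \emph{greedy} $k$-triangulation
\[
T_0:=\{(a,j)\in E: 0\le a<k\}.
\]

\begin{theorem}[Jonsson \cite{Jonsson}]\label{thm:sphere}
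The complex $\OvAss{k}{n}$ is a shellable $(d-1)$-sphere. In particular, the link of each face $F$ is a sphere of dimension $d-|F|-1$.
\end{theorem}

Let $s_1,\dots,s_{m-1}$ be the adjacent transpositions in $S_m$, and let $w_0$ be the longest permutation. Reading $E$ in lexicographic order gives a word $Q=(s_{r(e)})_{e\in E}$. For $F\subset E$ we write $Q\setminus F$ for the subword on the positions not in $F$. For example,
\[
Q\setminus T_0=(s_1\cdots s_{m-1})(s_1\cdots s_{m-2})\cdots(s_1).
\]

\begin{theorem}[Pilaud and Pocchiola \cite{PilPoc}, Stump \cite{Stump}; see also \cite{CLS}]\label{thm:subword}
A set $F\subset E$ is $(k+1)$-free if and only if $Q\setminus F$ contains a reduced word for $w_0$.
\end{theorem}

The \emph{Demazure product} $\delta$ of a word is defined by $\delta(\emptyset)=1$ and by letting $\delta(sQ')$ be the longer of $\delta(Q')$ and $s\delta(Q')$. A word contains a reduced word for $w_0$ exactly when its Demazure product is $w_0$ \cite[Lemma 3.4]{KnuMil}.

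\section{Lagrangian polygons}\label{sec:lagrangian}

\subsection{Total positivity and cross-ratios}
We will use three standard facts; see for example \cite{FomZel} for the second one, which is the test by initial minors.
\begin{enumerate}
\item[(P1)] A sequence of vectors is totally positive if and only if its Gale dual, with the sign of every second vector changed, is totally positive.
\item[(P2)] To check total positivity it suffices to look at the minors whose index set is the union of an initial interval and another interval (either may be empty).
\item[(P3)] $\Gr(s,N)$ is connected. Each of its points is the row space of an $s\times N$ matrix whose $a$-th row vanishes outside the columns $a,\dots,a+N-s$. This matrix is unique up to scaling rows. If its diagonal is positive, so are all the entries in the band and all its maximal minors. We then call it a \emph{banded representative}.
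\end{enumerate}

In a Lagrangian $n$-gon, the Pfaffian of $(x_{ij})$ on $2k$ consecutive indices is, up to sign, a product of entries $x_{i,i+k}$. So any $2k$ consecutive vertices form a basis. Because $p_{i+n}=-p_i$, in a positive polygon all the determinants with indices $i_1<\dots<i_{2k}<i_1+n$ have the same sign.

\begin{lemma}\label{lemma:cross}
In a positive Lagrangian $n$-gon, $x_{ij}>0$ whenever $k\le j-i\le n-k$. Moreover $0<u_e<1$ and $0<z_e<1$ for every $e\in E$.
\end{lemma}

\begin{proof}
The functional $\omega(p_i,\cdot)$ vanishes on $p_{i-k+1},\dots,p_{i+k-1}$, so
\[
x_{ij}=c_i\det(p_{i-k+1},\dots,p_{i+k-1},p_j)
\]
for some constant $c_i$. In the stated range this has the sign of $x_{i,i+k}$.

Take $2k+2$ indices within one period, consisting of a set $S$ and four more indices $a<b<c<f$. Write $[ab]$ for the ordered determinant on $S\cup\{a,b\}$, and so on. The relation $[ac][bf]=[ab][cf]+[af][bc]$ shows that $[af][bc]/([ac][bf])$ lies in $(0,1)$. This ratio is $u_{ij}$ for
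\[
(a,b,c,f)=(i,i+k,j,j+k),\qquad S=[i+1,i+k-1]\cup[j+1,j+k-1],
\]
and it is $z_{ij}$ for $(a,b,c,f)=(i-k+1,i+k,j,j+1)$ and $S=[i-k+2,i+k-1]$.
\end{proof}

\subsection{The canonical stress}
The vertices $p_{i-k},\dots,p_{i+k}$ of a Lagrangian $n$-gon satisfy a unique linear dependence up to scale, and its two extreme coefficients are nonzero. We write it as
\[
\sum_j R_{ij}\,p_j=0,\qquad\text{with }R_{i,i+k}=1/x_{i,i+k}.
\]
This defines a $\Z\times\Z$ matrix $R$ with $R_{i+n,j+n}=R_{ij}$ and $R_{ij}=0$ for $|i-j|>k$. The next lemma is essentially the correspondence of \cite{ConOvs} between Lagrangian configurations and symmetric difference operators.

\begin{lemma}\label{lemma:stress}
The matrix $R$ is symmetric. Conversely, let $R$ be a symmetric $n$-periodic matrix with $R_{ij}=0$ for $|i-j|>k$ and $R_{i,i+k}>0$, and assume that all solutions of $Rf=0$ satisfy $f_{i+n}=-f_i$. Then $R$ comes from a Lagrangian $n$-gon, unique modulo $\Sp_{2k}(\R)$.
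\end{lemma}

\begin{proof}
Write $X=(x_{ij})=G-G^T$, where $G$ is the upper triangular part of $X$. Then $G_{ij}=0$ unless $j\ge i+k$, so $RG$ is upper triangular and $RG^T$ is lower triangular. They are equal because $RX=0$. The diagonal entries of $RG^T$ are $R_{i,i+k}x_{i,i+k}=1$, hence $RG=RG^T=I$. It follows that
\[
R=R(G^TR^T)=(RG^T)R^T=R^T.
\]
All the sums involved are finite, since $R$ is banded.

For the converse, note that $R$ is a shift of a triangular matrix with nonzero diagonal. So it has a unique inverse $G$ supported on $j\ge i+k$, and $G_{i,i+k}=1/R_{i,i+k}$. By the previous paragraph we must take $X=G-G^T$, and this matrix satisfies $RX=XR=0$. Choose $p_i\in\R^{2k}$ whose coordinates, as functions of $i$, are a basis of the solutions of $Rf=0$. Then $x_{ij}=\omega(p_i,p_j)$ for a unique antisymmetric form $\omega$. It is nondegenerate because the Pfaffian on $2k$ consecutive indices is nonzero.
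\end{proof}

\begin{example}\label{ex:regular}
Let $\alpha_a=(2a-1)\pi/n$ for $a=1,\dots,k$, and let $R_{ij}$ be the coefficient of $\zeta^{j-i}$ in $\prod_a(\zeta+\zeta^{-1}-2\cos\alpha_a)$. The lemma applies, with
\[
p_j=(\cos j\alpha_1,\sin j\alpha_1,\dots,\cos j\alpha_k,\sin j\alpha_k).
\]
By Vandermonde's formula, the minor on $j_1<\dots<j_{2k}$ is a nonzero constant times $\prod_{a<b}\sin(\pi(j_b-j_a)/n)$. Hence $\Lag$ is not empty.
\end{example}

Put $A:=(-1)^kR$. For $k\le j-i\le n-k$, let $\Gamma_{ij}$ be the principal minor of $A$ on the indices $i+k,\dots,j-1$. Its size is between $0$ and $m$.

\begin{lemma}\label{lemma:minors}
For every Lagrangian $n$-gon,
\[
\Gamma_{ij}=\frac{y_{ij}}{y_{i,i+k}}\prod_{l=i+k}^{j-1}R_{l,l+k}.
\]
In particular, for a positive one we have $\Gamma_{ij}>0$ and
\begin{equation}\label{eq:gram}
u_{ij}=\frac{\Gamma_{i+1,j}\,\Gamma_{i,j+1}}{\Gamma_{ij}\,\Gamma_{i+1,j+1}}.
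\end{equation}
\end{lemma}

\begin{proof}
Let $r=j-i-k$. The rows $i+k,\dots,j-1$ of $R$, restricted to the columns $i,\dots,j+k-1$, are a basis of the dependences among $p_i,\dots,p_{j+k-1}$. So the maximal minors of this $r\times(r+2k)$ matrix are proportional to the complementary minors of the $p$'s, with the usual signs. The middle $r$ columns have minor $(-1)^{kr}\Gamma_{ij}$ and complementary minor $y_{ij}$. The last $r$ columns have minor $\prod_lR_{l,l+k}$ and complementary minor $y_{i,i+k}$. The signs attached to these two sets of columns differ by $(-1)^{kr}$, which gives the formula.

The quotient $\Gamma_{ij}/y_{ij}$ is a function of $i$ times a function of $j$, so it cancels in \eqref{eq:gram}.
\end{proof}

Let $\VV\cong\R^n$ be the space of sequences with $f_{i+n}=-f_i$. Let $\epsilon_i\in\VV$ be the sequence with value $1$ at $i$ that is supported on $i+n\Z$. The matrix $A$ defines on $\VV$ the symmetric form $A(f,g)=\sum_{i=0}^{n-1}f_i(Ag)_i$, and
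\begin{equation}\label{eq:form}
A(\epsilon_i,\epsilon_j)=A_{ij}\qquad\text{if }|i-j|<n-k.
\end{equation}
Its kernel is the $2k$-dimensional space $P$ spanned by the coordinates of $p$. So the form has rank $m$, and the classes of $\epsilon_0,\dots,\epsilon_{n-1}$ in $\VV/P$ are a Gale dual of $p_0,\dots,p_{n-1}$.

\subsection{Gale duality}

\begin{definition}
A \emph{positive Napier cycle} is a sequence $(q_i)_{i\in\Z}$ of unit vectors in Euclidean space $\R^m$ such that $q_{i+n}=(-1)^{m-1}q_i$, the sequence $q_0,\dots,q_{n-1}$ is totally positive, $\langle q_i,q_{i+k}\rangle>0$ for all $i$, and
\[
\langle q_i,q_j\rangle=0\qquad\text{for every relevant edge }(i,j).
\]
\end{definition}

For $k=1$ these are the cycles attached to spherical orthoschemes; see Coxeter \cite{Coxeter} and Im Hof \cite{ImHof}, from whom we take the name. Gale duality for periodic difference equations is studied in \cite{MOST}.

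Given a positive Napier cycle and $k\le j-i\le n-k$, put
\begin{equation}\label{eq:W}
W_{ij}:=\operatorname{span}(q_{i+k},\dots,q_{j-1}).
\end{equation}
If $(i,j)$ is relevant, then $W_{ij}$ and $W_{i+1,j+1}$ are hyperplanes of $W_{i,j+1}$ meeting in $W_{i+1,j}$.

\begin{proposition}\label{prop:gale}
$\Lag$ is homeomorphic to the space of positive Napier cycles modulo $O(m)$. Under this identification, $\theta_{ij}$ is the angle between $W_{ij}$ and $W_{i+1,j+1}$.
\end{proposition}

\begin{proof}
Let $p$ be a positive Lagrangian $n$-gon. By Lemma~\ref{lemma:minors} and Sylvester's criterion, $A$ is positive definite on the span of $m$ consecutive vectors $\epsilon_i$. Having rank $m$, it induces a Euclidean structure on $\VV/P$. Let $q_i$ be the class of $(-1)^i\epsilon_i$. Then $q_{i+n}=(-1)^{m-1}q_i$, and total positivity follows from (P1). By \eqref{eq:form}, the ends of relevant edges are orthogonal and $\langle q_i,q_{i+k}\rangle=R_{i,i+k}>0$. Rescaling each $p_i$ by $c_i>0$ divides $R_{ij}$ by $c_ic_j$. So exactly one rescaling makes all the $q_i$ unit vectors.

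Conversely, given a positive Napier cycle, let $R_{ij}=(-1)^{i+j+k}\langle q_i,q_j\rangle$ for $|i-j|\le k$, and $R_{ij}=0$ otherwise. Then
\[
A(\epsilon_i,\epsilon_j)=(-1)^{i+j}\langle q_i,q_j\rangle
\]
for $-k\le j-i<n-k$. Both sides change sign when $n$ is added to $j$, so this holds for all $i$ and $j$. Thus the form $A$ has rank $m$ and its kernel has dimension $2k$, which means that all solutions of $Rf=0$ lie in $\VV$. Lemma~\ref{lemma:stress} gives a Lagrangian $n$-gon, and it is positive by (P1). The two constructions are continuous and inverse to each other.

Finally, $\Gamma_{ij}$ is the Gram determinant of $q_{i+k},\dots,q_{j-1}$. Let $v$ and $v'$ be the components of $q_{i+k}$ and $q_j$ orthogonal to $W_{i+1,j}$. Then \eqref{eq:gram} reads
\[
u_{ij}=\frac{|v|^2|v'|^2-\langle v,v'\rangle^2}{|v|^2|v'|^2},
\]
which is the squared sine of the angle in the statement.
\end{proof}

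\section{Realizability as a manifold with corners}\label{sec:corners}

\subsection{Factorizations of a totally positive matrix}\label{sec:factorizations}
Let $U$ be the group of lower unitriangular $m\times m$ matrices. Let $\lambda_r(t)\in U$ have the entry $t$ in position $(r+1,r)$ and zeros in the other off-diagonal positions.

\begin{theorem}[Lusztig \cite{Lusztig}; Berenstein, Fomin and Zelevinsky \cite{BFZ}]\label{thm:Lusztig}
Let $s_{r_1}\cdots s_{r_l}$ be a reduced word for $w\in S_m$. Then $t\mapsto\lambda_{r_1}(t_1)\cdots\lambda_{r_l}(t_l)$ is a diffeomorphism from $\R_{>0}^l$ onto a submanifold $U_w\subset U$ that depends only on $w$. These submanifolds are pairwise disjoint. The set $U_{w_0}$ is open, and consists of the matrices in which every minor that is not identically zero on $U$ is positive.
\end{theorem}

Fix $g_0\in U_{w_0}$. Define $\lambda:\R^E\to U$ by $\lambda(t)=\prod_{e\in E}\lambda_{r(e)}(t_e)$, and let
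\[
\DD:=\lambda^{-1}(g_0)\cap\R_{\ge0}^E,\qquad
\DD_F^\circ:=\{t\in\DD: t_e=0\iff e\in F\}.
\]
Part (1) of the next proposition is due to Davis, Hersh and Miller \cite{DHM}. We include the argument because we need it in its differentiable form.

\begin{proposition}\label{prop:fiber}\leavevmode
\begin{enumerate}
\item $\DD_F^\circ$ is nonempty if and only if $F$ is $(k+1)$-free, and then it is diffeomorphic to $\R^{d-|F|}$.
\item $\DD$ is compact. At each point of $\DD_F^\circ$ the map $\lambda$ is a submersion, and the functions $(t_e)_{e\in F}$ are part of a system of analytic coordinates on $\lambda^{-1}(g_0)$.
\item The closure of a nonempty $\DD_F^\circ$ equals $\bigcup_{F'\supset F}\DD_{F'}^\circ$, and it is a closed ball with interior $\DD_F^\circ$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Q'$ be any word and $w=\delta(Q')$. We claim that there is a diffeomorphism $\R_{>0}^{Q'}\cong U_w\times\R_{>0}^{|Q'|-\ell(w)}$ whose first component is the product map. We use induction, adding a letter $s=s_r$ on the left. If $sw$ is longer than $w$, then multiplication $\R_{>0}\times U_w\to U_{sw}$ is a diffeomorphism by Theorem~\ref{thm:Lusztig}. Otherwise each element of $U_w$ is uniquely $\lambda_r(\tau)g$ with $\tau>0$ and $g\in U_{sw}$, and
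\[
(t,\lambda_r(\tau)g)\longmapsto(\lambda_r(t+\tau)g,\ t/\tau)
\]
is a diffeomorphism $\R_{>0}\times U_w\to U_w\times\R_{>0}$. This proves the claim.

Now take $Q'=Q\setminus F$. Since $|E|-\ell(w_0)=d$, Theorem~\ref{thm:subword} gives (1). The claim also says that, at a point of $\DD_F^\circ$, the differential of $\lambda$ is already surjective on $\R^{E\setminus F}$. This gives the local statement in (2). Compactness holds because the $t_e$ of level $r$ add up to the entry $(r+1,r)$ of $g_0$.

By (2), the closure of $\DD_F^\circ$ is the stated union, and it is a compact topological manifold with interior $\DD_F^\circ$. Suppose that its dimension is positive. By induction on the dimension, its boundary is a regular cell complex whose face poset is opposite to that of the link of $F$. So the boundary is homeomorphic to this link, which is a sphere by Theorem~\ref{thm:sphere}. Removing an open collar \cite{MBrown2} leaves a copy of the closure inside $\DD_F^\circ\cong\R^{d-|F|}$, bounded by a bicollared sphere. It is a ball by the generalized Schoenflies theorem \cite{MBrown1}.
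\end{proof}

\subsection{Paths of flags}\label{sec:galleries}
Let $Z$ be the space of arrays of subspaces $W_{ij}\subset\R^m$, indexed by $0\le i<j\le n$ with $k\le j-i\le n-k$, such that
\[
\dim W_{ij}=j-i-k,\qquad W_{i+1,j}\subset W_{ij}\subset W_{i,j+1},
\]
\[
W_{0j}=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{j-k}),\qquad W_{jn}=W_{0j}^\perp.
\]
Start with the standard flag $(W_{0j})_j$ and, for each $e=(i,j)\in E$ in lexicographic order, replace $W_{ij}$ by $W_{i+1,j+1}$. This identifies $Z$ with the space of paths of complete flags, from the standard flag to the opposite one, in which the step $e$ may change only the subspace of dimension $r(e)$. Let $Z^\circ\subset Z$ be the open set where every step does change it.

The flag spanned by the columns of $g_0$ is transverse to the standard flag, because the lower left minors of $g_0$ are nonzero. So there is an upper unitriangular matrix $b$ sending it to the opposite flag. To each $t\in\lambda^{-1}(g_0)$ we associate the path formed by the flags of the matrices
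\begin{equation}\label{eq:partial}
g_e(t):=b\prod_{f\le e}\lambda_{r(f)}(t_f).
\end{equation}
The group $U$ parametrizes an open set of flags. Two flags in this set agree outside dimension $r$ exactly when their matrices differ by a right factor $\lambda_r(t)$. Hence we get an open embedding $\lambda^{-1}(g_0)\to Z$, under which the step $e$ is trivial if and only if $t_e=0$.

Let $C\subset Z^\circ$ be the image of $\DD_\emptyset^\circ$. It is open and connected, and it is closed in $Z^\circ$ because $\DD$ is compact. So \emph{$C$ is a connected component of $Z^\circ$}.

An array in $Z$ extends to all $(i,j)$ with $k\le j-i\le n-k$ by the rule $W_{j,i+n}=W_{ij}^\perp$, and the inclusions remain valid. Consider the lines $l_i:=W_{i-k,i+1}$. In $Z^\circ$ we have $W_{i,j+1}=W_{ij}+W_{i+1,j+1}$ for every relevant $(i,j)$, and therefore $W_{ij}=l_{i+k}+\dots+l_{j-1}$. It follows that
\begin{equation}\label{eq:lines}
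\begin{gathered}
l_{i+n}=l_i,\qquad l_i\perp l_j\ \text{ for every relevant }(i,j),\\
\text{any $m$ consecutive lines span }\R^m.
\end{gathered}
\end{equation}
Conversely, a sequence of lines satisfying \eqref{eq:lines} comes from a point of $Z^\circ$ after an orthogonal transformation. So the space $Y$ of such sequences modulo $O(m)$ is the quotient of $Z^\circ$ by the finite group of diagonal sign matrices.

\begin{lemma}\label{lemma:window}
A point of $Z^\circ$ lies in $C$ if and only if $l_k,\dots,l_{n-1}$ are spanned by the columns of an $m\times(m+k)$ matrix $M$ with positive diagonal and positive maximal minors.
\end{lemma}

\begin{proof}
Call $C'$ the set of points with this property. The conditions on $W_{0j}$ and $W_{jn}$ say that the $a$-th row of $M$ vanishes outside the columns $a,\dots,a+k$. So $C'$ is a continuous image of the set of all banded representatives of points of $\Gr(m,m+k)$, and it is connected by (P3). Since $C$ is a component of $Z^\circ$, it is enough to prove $C\subset C'$.

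Let $t\in\DD_\emptyset^\circ$. Let $B_c$ be the product of the factors of $\lambda(t)$ indexed by the edges $(c,j)$. It is a lower bidiagonal matrix. For $0\le i<n-k$ the line $l_{k+i}$ is spanned by $bv_i$, where
\[
v_i=B_0B_1\cdots B_{i-1}\mathbf e_1 .
\]
The $a$-th coordinate of $v_i$ is the total weight of the lattice paths from $(i,1)$ to $(0,a)$ with steps $(c+1,r)\to(c,r)$ of weight $1$ and $(c+1,r)\to(c,r+1)$ of weight $t_{c,c+k+r}$. All steps of the second kind with $r<m$ are available, since along these paths $c+k+r\le i+k<n$.

By the Lindstr\"om--Gessel--Viennot lemma, for $i_1<\dots<i_m$ the determinant of $v_{i_1},\dots,v_{i_m}$ is the total weight of the disjoint families joining each $(i_a,1)$ to $(0,a)$. There is such a family: let the $a$-th path climb during its first $a-1$ steps. So all the maximal minors are positive. Also, $(v_0,\dots,v_{m-1})$ is upper triangular with positive diagonal. Multiplying by $b$ preserves both properties.
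\end{proof}

Call a positive Napier cycle \emph{normalized} if $(q_k,\dots,q_{k+m-1})$ is upper triangular with positive diagonal. Each $O(m)$-orbit contains exactly one normalized cycle.

\begin{proposition}\label{prop:component}
Formula \eqref{eq:W} is a homeomorphism from the space of normalized positive Napier cycles onto $C$.
\end{proposition}

\begin{proof}
The image lies in $C$ by Lemma~\ref{lemma:window}. In the other direction, given a point of $C$, choose unit vectors $q_i\in l_i$ so that $(q_k,\dots,q_{k+m-1})$ has positive diagonal and any $m$ consecutive vectors have positive determinant. This choice is unique and continuous, and it recovers a normalized cycle from its image. We have to show that it always gives a positive Napier cycle.

For $s\in\Z$, let $Y_s\subset Y$ be the set where the $n-k$ consecutive lines $l_s,\dots,l_{s+n-k-1}$ have totally positive generators. By Lemma~\ref{lemma:window}, $Y_k$ is the image of $C$, so it is a connected component of $Y$. Shifting indices is a homeomorphism of $Y$, so every $Y_s$ is a component. All of them contain the Gale dual of the polygon in Example~\ref{ex:regular}. Hence they all coincide.

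Consequently, a maximal minor of the $q_i$ with indices among $n-k$ cyclically consecutive ones never vanishes on $C$. This covers the minors in (P2). Indeed, the complement of such an index set has $2k$ elements and is a union of at most two cyclic intervals, so it contains $k$ cyclically consecutive indices. The product $\langle q_i,q_{i+k}\rangle$ does not vanish either, because $q_i$ is orthogonal to the other members of the basis $q_{i+k},\dots,q_{i+k+m-1}$.

Since $C$ is connected, the signs of these minors and products, and the sign in $q_{i+n}=\pm q_i$, are everywhere the same as in the example. By (P2) we have a positive Napier cycle.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Propositions~\ref{prop:gale} and~\ref{prop:component} give homeomorphisms $\Lag\cong C\cong\DD_\emptyset^\circ$. We now extend the angles to all of $\R^E$.

For $t\in\R^E$, factor each matrix \eqref{eq:partial} as $g_e(t)=o_eb_e$, with $o_e\in SO(m)$ and $b_e$ upper triangular with positive diagonal. Let $o'b'$ be the factorization at the step before $e$; before the first step, $o'=I$ and $b'=b$. Let $r=r(e)$. The matrix $b'\lambda_r(t_e)$ is upper triangular except for a $2\times2$ block in the positions $r,r+1$. This block has positive determinant, and its first column is $(\alpha+\beta t_e,\gamma t_e)$, where $\alpha,\gamma>0$ and $\beta$ depend only on the earlier coordinates. Therefore
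\[
o_e=o'\rho_r(\vartheta_e),\qquad
\vartheta_e:=\arg\bigl(\alpha+\beta t_e+\sqrt{-1}\,\gamma t_e\bigr)\in(-\pi,\pi).
\]
The function $\vartheta_e$ is analytic, depends only on the $t_f$ with $f\le e$, has the sign of $t_e$, and satisfies $\partial\vartheta_e/\partial t_e>0$. So $\vartheta:\R^E\to\R^E$ is an analytic open embedding that preserves the sign of each coordinate.

On $\DD_\emptyset^\circ$ we have $\vartheta_e\in(0,\pi)$, and $\sin^2\vartheta_e=u_e<1$ by Proposition~\ref{prop:gale} and Lemma~\ref{lemma:cross}. So $\vartheta_e$ avoids $\pi/2$ on this connected set. It takes arbitrarily small values there, because $\{e\}$ is $(k+1)$-free. Hence $\vartheta_e<\pi/2$, that is, $\vartheta_e=\theta_e$. It follows that $\theta$ is an embedding and $\PP=\vartheta(\DD)$. Part (1) is now Proposition~\ref{prop:fiber}.

Let $T$ be a $k$-triangulation. At the point $\DD_T^\circ$ the flags move along the reduced word $Q\setminus T$. A path of a given reduced type between two opposite flags is unique, so this one consists of coordinate flags. Thus $\vartheta_e=\pi/2$ for $e\notin T$.

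Write $\rho(\theta)$ for the left-hand side of \eqref{eq:main}. Then $\rho(\vartheta(t))$ is the orthogonal factor of $b\lambda(t)$, so it is a signed antidiagonal matrix if and only if $\lambda(t)=g_0$. Being continuous, it is constant on the connected set $\DD$. We compute it at the vertex of $T_0$. The matrix $\rho_1(\pi/2)\cdots\rho_r(\pi/2)$ sends $\mathbf e_a$ to $\mathbf e_{a+1}$ for $a\le r$, and $\mathbf e_{r+1}$ to $(-1)^r\mathbf e_1$. Multiplying these matrices for $r=m-1,\dots,1$ gives $J$. So $\PP$ is the intersection of the open set $\vartheta(\R^E)$ with the set of solutions of \eqref{eq:main} in the cube. As it is compact and connected, this proves (2).

Next consider two $k$-triangulations that differ by exchanging the edges $e<f$. Equation \eqref{eq:main} holds at both vertices, so
\[
\rho_{r(e)}(\pi/2)\,w=w\,\rho_{r(f)}(\pi/2),
\]
where $w$ is the product of the factors between $e$ and $f$. This means that $w$ carries the oriented plane of $\rho_{r(f)}$ to that of $\rho_{r(e)}$. Then $\rho_{r(e)}(\theta_e)\,w\,\rho_{r(f)}(\theta_f)$ depends only on $\theta_e+\theta_f$. So the segment joining the two vertices lies in $\PP$, and it is the corresponding edge.

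Finally, the dihedral group acts on $\Lag$ by $p_i\mapsto p_{i+1}$ and $p_i\mapsto\iota p_{k-i}$, where $\iota$ is a linear map that changes the sign of $\omega$. These replace $u_{ij}$ by $u_{i+1,j+1}$ and by $u_{-j,-i}$, respectively. This completes the proof of (3). \qed

\begin{corollary}\label{cor:closed}
If a sequence of positive Lagrangian $n$-gons converges to a Lagrangian $n$-gon, then it converges in $\Lag$.
\end{corollary}

\begin{proof}
The stresses converge, so the form $A$ of the limit is positive semidefinite. A nonzero element of its kernel cannot vanish at $2k$ consecutive indices. Hence $A$ is definite on the span of any $m$ consecutive $\epsilon_i$, and all the $\Gamma_{ij}$ of the limit are positive. By \eqref{eq:gram} each $\theta_e$ has a positive limit, so the sequence converges to an interior point of $\PP$.
\end{proof}

\subsection{A sum over all $k$-triangulations}
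Equation \eqref{eq:main} provides $\PP$ with a natural measure. The map $\rho$ is a submersion along $\PP$. Indeed, $\lambda$ is a submersion along $\DD$, and sending $g\in U$ to the orthogonal factor of $bg$ is a local diffeomorphism. Give $SO(m)$ the invariant volume for which the infinitesimal rotations of the coordinate planes form a frame of volume one. Let $\mu$ be the smooth density on $\PP$ obtained by dividing the Lebesgue measure of $\R^E$ by this volume.

\begin{corollary}
For every $c\in\R_{>0}^E$,
\[
\lim_{\varepsilon\to0^+}\varepsilon^d\int_{\PP}\ \prod_{e\in E}(\sin\theta_e)^{\varepsilon c_e-1}\,d\mu
=\sum_{T}\prod_{e\in T}\frac1{c_e},
\]
where $T$ runs over the $k$-triangulations of the $n$-gon.
\end{corollary}

\begin{proof}
Take a partition of unity subordinate to small corner charts. A chart centered at a point where exactly $h$ angles vanish contributes $O(\varepsilon^{-h})$ to the integral, so only the vertices matter. At the vertex of $T$, the logarithmic derivatives of $\rho$ with respect to the $\theta_e$ with $e\notin T$ are, up to sign, the infinitesimal rotations of the coordinate planes. Each plane occurs once, because $Q\setminus T$ is a reduced word for $w_0$. So, in the coordinates $(\theta_e)_{e\in T}$, the density of $\mu$ at this vertex is $1$. The remaining sines are equal to $1$ there. To finish, use that $\varepsilon\theta^{\varepsilon c-1}d\theta$ tends to $1/c$ times the Dirac mass at $0$.
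\end{proof}

For $k=1$ and $n=4$ the integral is, up to normalization, Euler's beta function. In general it is an analogue of the stringy integrals that Arkani-Hamed, He and Lam \cite{AHL} attach to convex polytopes.

\section{Tropical geometry}\label{sec:tropical}

\subsection{The bipartite block}
Let $p$ be a positive Lagrangian $n$-gon and consider the matrix
\[
N(p):=(x_{aj})_{0\le a\le k,\ k\le j\le n}.
\]
The map $v\mapsto(\omega(p_a,v))_{0\le a\le k}$ has as kernel the span of $p_1,\dots,p_{k-1}$. So the columns of $N(p)$ are the projected vectors of Theorem~\ref{thm:projection}, and they form a totally positive sequence. The row $a$ is supported on $a+k\le j\le a+n-k$, where it is positive. That is, $N(p)$ is a banded representative of the projection.

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Both spaces are connected manifolds of dimension $d$. By invariance of domain, it is enough to show that the projection is injective and proper.

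Let $N$ be any banded representative of the projection of $p$, with its first and last columns scaled so that $N_{0k}=N_{kn}=1$. By rescaling $p_0,\dots,p_k$ and $p_{k+1},\dots,p_{n-1}$ we can make $N(p)$ agree with $N$ outside those two columns. We may still multiply the first group of vectors by a constant and divide the second group by it. This lets us get $x_{0k}=x_{kn}=1$, and then $N(p)=N$.

All the products among $p_0,\dots,p_{2k-1}$ are now known, so these vectors are determined up to $\Sp_{2k}(\R)$. For $2k\le j<n$ we know the products of $p_j$ with
\begin{equation}\label{eq:basis}
p_0,\dots,p_k,\quad p_{j-k+1},\dots,p_{j-1},
\end{equation}
since the first $k+1$ are entries of $N$ and the rest are zero. The vectors \eqref{eq:basis} form a basis, because the minor of $N$ on the columns $k,j-k+1,\dots,j-1,n$ is nonzero. So the $p_j$ are determined one after another. This proves injectivity.

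For properness, take a sequence in $\Lag$ whose projections converge. By the above we may assume that the matrices $N(p)$ converge to a banded representative $N$, and that $p_0,\dots,p_{2k-1}$ converge to a basis. Inductively, the vectors \eqref{eq:basis} converge to a basis, so $p_j$ converges too.

It remains to check that $x_{i,i+k}\ne0$ in the limit; then Corollary~\ref{cor:closed} applies. For $0\le i\le k$ this number is an entry in the band of $N$. The same holds for $n-k\le i\le n$, since $x_{i,i+k}=x_{i+k-n,i}$. For $k<i<n-k$, if it were zero then $p_i,\dots,p_{i+k}$ would span an isotropic subspace, and would be linearly dependent. But the corresponding columns of $N$ are independent.
\end{proof}

\begin{corollary}\label{cor:greedy}
A point of $\Lag$ is determined by its cross-ratios $(z_e)_{e\in T_0}$. For every large enough $\tau$ there is a point with $z_e=1/\tau$ for all $e\in T_0$.
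\end{corollary}

\begin{proof}
These cross-ratios are those of all the contiguous $2\times2$ blocks in the band of $N(p)$. So they determine $N(p)$ up to scaling rows and columns, and the first claim follows from Theorem~\ref{thm:projection}.

For the second one, put $N_{aj}=\tau^{aj}$ inside the band and $N_{aj}=0$ outside it. In each maximal minor the diagonal term lies in the band, and it has a larger exponent than any other term. So for large $\tau$ all the maximal minors are positive, and $N$ represents the projection of a point of $\Lag$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tropical}}
For the coordinates $u$ the statement is a consequence of Theorem~\ref{thm:main}. The angles of a $(k+1)$-crossing never vanish simultaneously on the compact set $\PP$. So there is an $\eta>0$ such that $\{e:\theta_e<\eta\}$ is always $(k+1)$-free, and $-\log u$ stays at bounded distance from $\Sigma_k(n)$. Conversely, near the vertex of $T$ the angles $(\theta_e)_{e\in T}$ take all small positive values while the others stay close to $\pi/2$. So every point of the cone of $T$ is at bounded distance from the image.

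For the coordinates $z$ we use a degree argument. Put $K:=(2k+1)!!$. The first lemma is a quantitative form of one direction of \cite[Theorem 4.3]{CreSan:Pfaffians}.

\begin{lemma}\label{lemma:pfaffian}
At every point of $\Lag$, the set $\{e\in E:z_e<1/K\}$ is $(k+1)$-free.
\end{lemma}

\begin{proof}
Recall that $x_{ij}\ge0$ for $0\le j-i\le n$. Let $a<b<c<f<a+n$. If $x_{bc}x_{af}\neq0$, then all the pairs $(i,j)$ with $a\le i<b$ and $c\le j<f$ are relevant, and the product of their cross-ratios telescopes:
\begin{equation}\label{eq:box}
x_{bc}\,x_{af}=x_{ac}\,x_{bf}\prod_{a\le i<b,\ c\le j<f}z_{ij}.
\end{equation}
So in all cases $x_{bc}x_{af}\le x_{ac}x_{bf}$. Applying this to $b<c<f<a+n$ gives $x_{ab}x_{cf}\le x_{ac}x_{bf}$. That is, the monomial of a matching does not decrease when two noncrossing edges are replaced by the two crossing edges with the same ends.

Let $e_0,\dots,e_k$ be a $(k+1)$-crossing, with monomial $x_{e_0}\cdots x_{e_k}>0$. The replacements just described increase the number of crossings, so they lead from any other perfect matching on the same $2k+2$ vertices to this one. In the last replacement, the product in \eqref{eq:box} contains one of the $z_{e_i}$ as a factor. Hence each of the other $K-1$ matchings has monomial at most $x_{e_0}\cdots x_{e_k}\max_iz_{e_i}$. The Pfaffian on these vertices vanishes, so $(K-1)\max_iz_{e_i}\ge1$.
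\end{proof}

\begin{lemma}\label{lemma:proper}
The map $-\log z:\Lag\to\R_{\ge0}^E$ is proper.
\end{lemma}

\begin{proof}
The vector $\log z$ is a linear function of the array $v_{ij}=\log x_{ij}$, which is defined for $k\le j-i\le n-k$ and satisfies $v_{j,i+n}=v_{ij}$. An array in the kernel of this linear function has the form $v_{ij}=f_i+g_j$. The symmetry gives $g_j-f_j=g_{i+n}-f_i$, so both sides equal a constant $c$. Thus $f$ is $n$-periodic and $v_{ij}=(f_i+c/2)+(f_j+c/2)$. In other words, the kernel consists of the rescalings of the vertices.

So, if $\log z$ converges along a sequence, then after rescaling all these $x_{ij}$ converge to positive limits. After applying symplectic transformations, $p_0,\dots,p_{2k-1}$ converge to a basis, and then the polygons converge to a Lagrangian $n$-gon. Now apply Corollary~\ref{cor:closed}.
\end{proof}

Define
\[
\Lambda_e:=\max\{-\log z_e-\log K,\ 0\}\qquad(e\in E).
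\]
By the two lemmas, $\Lambda$ is a proper continuous map from $\Lag$ to $\Sigma_k(n)$. Both spaces are homeomorphic to $\R^d$, by Theorems~\ref{thm:main} and~\ref{thm:sphere}, so $\Lambda$ has a degree.

By Corollary~\ref{cor:greedy}, the preimage of the open cone of $T_0$ is nonempty and $\Lambda$ is injective on it. So some point has exactly one preimage, and near that preimage $\Lambda$ is a local homeomorphism by invariance of domain. Hence the degree is $\pm1$, and $\Lambda$ is onto $\Sigma_k(n)$.

Since $0<z_e<1$, the maps $\Lambda$ and $-\log z$ differ by at most $\log K$ in each coordinate. This gives the bound on the Hausdorff distance. Finally, a set at finite Hausdorff distance from a closed cone converges to that cone when it is scaled down. \qed

\end{document}
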